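\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\GIC}{\mathsf{GIC}}
\newcommand{\GICC}{\mathsf{GICC}}
\newcommand{\VI}{V_{\mathrm{I}}}
\newcommand{\wI}{w_{\mathrm{I}}}

\begin{document}
\title{A Short Proof of the Generalized Interlinked\\ Cycle Cover Bound for Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unicast index coding problem is described by a digraph. The main theorem of Thapa, Ong, and Johnson states that each member of a family of disjoint generalized interlinked cycles ($\GIC$s) in this digraph saves $K-1$ transmissions, where $K$ is its number of inner vertices. We give a short proof. The sender adds to each non-inner message the inner messages that can be reached from it through non-inner vertices. One partition property then lets every receiver decode in a single step. The proof covers all $\GIC$s as originally defined, including those with cycles among the non-inner vertices, on which the original code is known to be able to fail. When there are no such cycles, one further identity shows that the original code is valid too.
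\end{abstract}

\begin{IEEEkeywords}
Index coding, side information, scalar linear codes, interlinked cycles, outer cycles.
\end{IEEEkeywords}

\section{Introduction}

In index coding, introduced by Birk and Kol \cite{BK}, a sender serves several receivers over one noiseless broadcast channel. Each receiver already holds some of the messages, and the sender uses this to shorten the broadcast. When every message has exactly one requester, the problem is described by a digraph, and cliques and cycles in the digraph give savings over uncoded transmission.

Thapa, Ong, and Johnson \cite{TOJ} unified cliques and cycles in the generalized interlinked cycle ($\GIC$). Their main theorem \cite[Theorem~1]{TOJ} gives a code of length $N-\sum_r(K_r-1)$ for a digraph on $N$ vertices containing disjoint $\GIC$s with $K_1,K_2,\dotsc$ inner vertices. A $\GIC$ is a union of rooted trees. Their proof compares these trees in pairs, to show that they agree at shared vertices, and then cancels messages level by level down each tree.

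A difficulty was later found with \emph{outer cycles}, which are cycles containing no inner vertex. In their presence the decoder can fail \cite{VR}, and the code may have no linear decoder at all \cite{BR1}. The corrected journal version \cite{TOJ2} therefore excludes outer cycles. Bharadwaj and Rajan proved validity under this restriction by checking two counting conditions on each tree \cite{BR1}. They then gave a modified code of the same length for structures with outer cycles \cite{BR2}, based on a classification of how these cycles overlap. This is the closest earlier work that we know of.

\subsection{Our Contributions}

We prove the bound for every $\GIC$ by using different coded symbols. These depend only on which inner vertices a vertex can reach. The proof needs no comparison of trees, no cancellation along a tree, and no classification of outer cycles. The code is scalar linear, works for every message length, and meets the bound on encoding cost given in \cite{TOJ}.

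The theorem of \cite{TOJ} names a particular code as well as a length. We prove that the length is achievable with no added hypothesis, and that the particular code is valid when there are no outer cycles. The latter restriction cannot be dropped, as a seven-vertex example shows. The bound is due to the authors cited above; our contribution is the proof and the code on which it rests.

\section{Definitions}

Let $D$ be a digraph without loops on the vertices $1,\dotsc,N$. Receiver $v$ requests a message $x_v\in\{0,1\}^t$, where $t\geq1$, and knows $x_u$ for each arc $v\to u$. We write $\oplus$ for bitwise XOR.

\begin{definition}[Valid index code]
An index code of length $\ell$ maps the messages to $\ell t$ broadcast bits. It is \emph{valid} if every receiver can always recover its request from these bits and the messages it knows. The least length of a valid code is $\beta_t(D)$, and $\beta(D)\triangleq\inf_t\beta_t(D)$.
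\end{definition}

\begin{definition}[Walk, path, and cycle]
A \emph{walk} $\langle v_0,\dotsc,v_m\rangle$, $m\geq0$, has an arc from each of its vertices to the next. It is a \emph{path} if its vertices are distinct, and a \emph{cycle} if $m\geq2$ and $v_0=v_m$ is the only repetition.
\end{definition}

By deleting closed portions, a walk can be shortened to a path with the same ends, and a closed walk of positive length through $v$ can be shortened to a cycle through $v$.

\section{The $\GIC$ Structure and a Reachability Code}

\subsection{Description of the structure}

Fix a set $\VI$ of $K$ \emph{inner} vertices. A \emph{P-path} is a path between two distinct inner vertices that contains no other inner vertex. An \emph{I-cycle} is a cycle with exactly one inner vertex. An \emph{outer cycle} is a cycle with none.

\begin{definition}[$K$-$\GIC$ \cite{TOJ}]
For each $i\in\VI$, let $T_i$ be a tree in $D$, directed away from its root $i$, whose set of leaves is $\VI\setminus\{i\}$. The union $D_K$ of these trees is a \emph{$K$-$\GIC$} if the following hold.
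\begin{enumerate}
\item \emph{Condition 1:} $D_K$ contains no I-cycle.
\item \emph{Condition 2:} $D_K$ contains exactly one P-path from $i$ to $j$, for all distinct $i,j\in\VI$.
\end{enumerate}
A $1$-$\GIC$ is a single vertex.
\end{definition}

Outer cycles are allowed. In this section and the appendices, $D_K$ is a $K$-$\GIC$ with $n$ vertices, and all paths, cycles, and out-neighborhoods $N^+(v)$ are taken in $D_K$.

\subsection{Code construction and decoding}\label{sec:code}

An \emph{exit path} is a path whose last vertex is inner and whose other vertices are non-inner. Let $L(v)$ be the set of last vertices of the exit paths that start at $v$. Allowing walks in place of paths gives the same set. Put
\begin{equation}\label{eq:sy}
s_v\triangleq\bigoplus_{j\in L(v)}x_j,\qquad y_v\triangleq x_v\oplus s_v .
\end{equation}
For an inner vertex $v$ we have $L(v)=\{v\}$, and so $y_v=0$. The \emph{reachability code} $Y$ consists of
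\begin{enumerate}
\item the symbol $\wI\triangleq\bigoplus_{i\in\VI}x_i$, and
\item the symbol $y_v$ for each non-inner vertex $v$.
\end{enumerate}
Its length is $n-K+1$.

\begin{remark}\label{rem:cost}
Encoding $Y$ takes at most $t\big(K-1+\sum_{v\notin\VI}|N^+(v)|\big)$ bit XORs, which is the bound in \cite[Remark~1]{TOJ}. This is checked in Appendix~\ref{app:cost} and is not needed for validity.
\end{remark}

Decoding uses one property of the sets $L(v)$.

\begin{proposition}\label{prop:part}
Let $v$ be a vertex of $D_K$.
\begin{enumerate}
\item[(a)] If $v\to u$ is an arc of an outer cycle, then $L(v)=L(u)$.
\item[(b)] If $v$ lies on no outer cycle, then the sets $L(u)$, $u\in N^+(v)$, are pairwise disjoint. Their union is $L(v)$ if $v$ is non-inner, and $\VI\setminus\{v\}$ if $v$ is inner.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The argument is given in Appendix~\ref{app:part}.
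\end{IEEEproof}

\begin{proposition}\label{prop:Y}
The code $Y$ is valid for every $K$-$\GIC$.
\end{proposition}
\begin{IEEEproof}
Receiver $v$ knows $s_u=x_u\oplus y_u$ for every $u\in N^+(v)$. If $v$ lies on an outer cycle, with next vertex $u$, then $x_v=y_v\oplus s_u$ by Proposition~\ref{prop:part}(a). Otherwise, Proposition~\ref{prop:part}(b) gives
\[
x_v=
\begin{cases}
y_v\oplus\bigoplus_{u\in N^+(v)}s_u & \text{if } v\notin\VI,\\[2pt]
\wI\oplus\bigoplus_{u\in N^+(v)}s_u & \text{if } v\in\VI.
\end{cases}
\]
In each case $v$ knows every term on the right.
\end{IEEEproof}

\section{Results}

\begin{definition}[Cover scheme]
Given vertex-disjoint $\GIC$ sub-digraphs of $D$, the \emph{cover scheme} sends the code $Y$ of each of them, and sends the messages of all other vertices uncoded.
\end{definition}

\begin{theorem}\label{thm:main}
Let a digraph $D$ on $N$ vertices contain $\psi$ vertex-disjoint $\GIC$ sub-digraphs, with or without outer cycles, having $K_1,\dotsc,K_\psi$ inner vertices. For every $t\geq1$, the cover scheme gives a valid scalar linear index code of length
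\[
N-\sum_{r=1}^{\psi}(K_r-1).
\]
\end{theorem}
\begin{IEEEproof}
A receiver in one of the sub-digraphs decodes by Proposition~\ref{prop:Y}, and any other receiver is sent its message directly. The $r$th sub-digraph uses $K_r-1$ fewer symbols than it has vertices.
\end{IEEEproof}

\subsection{The original code is valid when there are no outer cycles}

The generalized interlinked cycle cover ($\GICC$) scheme of \cite{TOJ} uses, in place of $Y$, the code $W$ consisting of $\wI$ and
\[
w_v\triangleq x_v\oplus\bigoplus_{u\in N^+(v)}x_u,\qquad v\notin\VI .
\]

\begin{theorem}\label{thm:W}
For a $\GIC$ with no outer cycle, $W$ determines $Y$. Hence Theorem~\ref{thm:main} remains true when $W$ replaces $Y$ on any such sub-digraphs.
\end{theorem}
\begin{IEEEproof}
For non-inner $v$, Proposition~\ref{prop:part}(b) gives $s_v=\bigoplus_{u\in N^+(v)}s_u$. By \eqref{eq:sy}, this says that
\[
y_v=w_v\oplus\bigoplus_{u\in N^+(v)}y_u .
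\]
The inner $y_u$ are zero, and the non-inner vertices induce an acyclic digraph. So every receiver can compute all $y_v$ from $W$ in reverse topological order. The two codes have the same length.
\end{IEEEproof}

This is the main theorem in its corrected form \cite{TOJ2}.

\subsection{Both codes are optimal when there are no outer cycles}

For completeness we include the converse, with the argument of \cite[Theorem~4, Case~1]{TOJ}.

\begin{theorem}\label{thm:opt}
If a $K$-$\GIC$ $D_K$ on $n$ vertices has no outer cycle, then $\beta(D_K)=\beta_t(D_K)=n-K+1$ for every $t\geq1$.
\end{theorem}
\begin{IEEEproof}
Every cycle has at least two inner vertices, so deleting $K-1$ inner vertices leaves an acyclic digraph. If a digraph has an induced acyclic sub-digraph on $m$ vertices, then every valid code for it has length at least $m$ \cite{BBJK}. Here $m=n-K+1$, which $Y$ and $W$ attain.
\end{IEEEproof}

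\section{Comparison with Existing Codes and Proofs}

\subsection{The reachability code works where the original code fails}

Failure of $W$ under linear decoding was shown in \cite[Example~8]{BR1}. Here is a small example that can be checked directly. Take $\VI=\{1,2,3,4\}$ and the arcs
\begin{gather*}
1\to5,\qquad 2\to1,7,\qquad 3\to1,2,4,\qquad 4\to1,2,3,\\
5\to2,6,\qquad 6\to3,7,\qquad 7\to4,6 .
\end{gather*}
The P-paths from $1$ are $\langle1,5,2\rangle$, $\langle1,5,6,3\rangle$, and $\langle1,5,6,7,4\rangle$. Those from $2$ are $\langle2,1\rangle$, $\langle2,7,4\rangle$, and $\langle2,7,6,3\rangle$. Those from $3$ and $4$ are single arcs. They form four trees covering all arcs, and there is no I-cycle. So this is a $4$-$\GIC$, with the outer cycle $\langle6,7,6\rangle$. Its code $W$ is
\begin{align*}
\wI&=x_1\oplus x_2\oplus x_3\oplus x_4, & w_5&=x_5\oplus x_2\oplus x_6,\\
w_6&=x_6\oplus x_3\oplus x_7, & w_7&=x_7\oplus x_4\oplus x_6 .
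\end{align*}
If $x_1=x_2=x_6=x_7=z$ and $x_3=x_4=x_5=0$, all four symbols vanish for every $z$. Receiver $1$ knows only $x_5$, so no decoder can recover $x_1$.

The code $Y$ has $L(5)=\{2,3,4\}$ and $L(6)=L(7)=\{3,4\}$. Receiver $1$ simply computes $x_1=\wI\oplus y_5\oplus x_5$.

\subsection{With outer cycles the length need not be optimal}

Theorem~\ref{thm:opt} also needs its hypothesis; optimal lengths in the presence of outer cycles are studied in \cite{SR}. Take vertices $a_r,b_r,p_r,q_r$ for $r\in\mathbb{Z}_4$. Let the $a_r$ form one clique and the $b_r$ another, and add the arcs
\[
a_r\to p_r\to b_r\to q_r\to a_r,\quad p_r\to p_{r+1},\quad q_r\to q_{r+1}.
\]
Declare the $a_r$ and $b_r$ inner. There is no I-cycle. The unique P-path between vertices of one clique is an arc, and the unique P-path between vertices of different cliques follows the $p$-cycle or the $q$-cycle. These paths form the trees of an $8$-$\GIC$ with $n-K+1=9$. Yet one symbol for each clique and three for each outer cycle give a valid code of length $8$.

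This digraph has exactly two outer cycles, they are disjoint, and its inner vertices split into three cliques of sizes $2,2,4$. It thus falls under Case~2 of \cite[Theorem~4]{TOJ}, so the value $\beta=n-K+1$ derived there does not hold in general. We make no claim about optimality of the best cover by smaller $\GIC$s.

\subsection{What the proof borrows and what it removes}

The sets $L(v)$ are a version of the leaf sets in \cite[Appendix~A]{TOJ}, defined without reference to a tree. Joining paths and appealing to Conditions~1 and~2 is also an idea from that appendix. The role of outer cycles in such arguments appears in the proof of \cite[Theorem~2]{BR1}. When there are no outer cycles, $y_v$ equals the XOR of the symbols $w_u$ in the subtree rooted at $v$. Agarwal and Mazumdar form such subtree sums at the decoder in their extension of the scheme \cite[Section~III]{AM}, which still relies on the comparison of trees.

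The change made here is to define these sums by reachability and to transmit them. The earlier decoders add up symbols over a whole tree, and must prove that every unwanted message cancels. In \cite{TOJ}, this takes two lemmas comparing trees, a proposition on out-neighborhoods, and an expansion by depth. In \cite{BR1}, it takes a count of the arcs from each tree to the non-inner vertices inside it, and a second count for those outside it. In \cite{BR2}, outer cycles are collected into maximal groups, each group is given a central vertex, and the code is altered according to the parity and overlap of the groups. Cancellation is then checked for five types of vertices.

With $Y$, a receiver uses only $\wI$ or its own symbol, together with the symbols of its out-neighbors. An outer cycle becomes the easiest case, because $s_v$ is constant along it.

\section{Conclusion}

We proved the generalized interlinked cycle cover bound, for the original definition of a $\GIC$, from one partition property of reachability sets. For structures without outer cycles, the same property also gives the validity of the code of Thapa, Ong, and Johnson.

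\appendices

\section{Proof of Proposition~\ref{prop:part}}\label{app:part}

(a) Each of $u$ and $v$ reaches the other through non-inner vertices, so $L(u)=L(v)$.

(b) For non-inner $v$, the union is $L(v)$, by considering the first arc of a walk from $v$. For inner $v$, an arc out of $v$ followed by an exit path is the same thing as a P-path from $v$ or an I-cycle through $v$. By Conditions~1 and~2, the union is then $\VI\setminus\{v\}$.

For disjointness, fix a path $R$ from an inner vertex $i$ to $v$ that contains no other inner vertex. If $v$ is inner, take $R=\langle v\rangle$; otherwise take the path to $v$ in a tree containing it. Let $u\in N^+(v)$ and $j\in L(u)$, and let $Q$ be an exit path from $u$ to $j$.

The paths $R$ and $Q$ share no non-inner vertex $z$. Otherwise, going from $z$ along $R$ to $v$, then to $u$, and along $Q$ back to $z$ would put $v$ on an outer cycle. So $R$, the arc $v\to u$, and $Q$ together form an I-cycle or a P-path. By Conditions~1 and~2, they form the unique P-path from $i$ to $j$, and $u$ is the vertex after $v$ on it. Thus $j$ determines $u$. \hfill$\blacksquare$

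\section{The Encoding Cost in Remark~\ref{rem:cost}}\label{app:cost}

Let $C$ be a strongly connected component of $D_K-\VI$, and let $e$ arcs of $D_K$ leave it. We have $e\geq1$, since every non-inner vertex has a leaf below it in some tree. All vertices of $C$ have the same set $L$, namely the union of $L(u)$ over the leaving arcs $v\to u$.

This union is disjoint. Fix a tree path $R$ from an inner vertex $i$ that stops at its first vertex in $C$. Given a leaving arc $v\to u$ and $j\in L(u)$, follow $R$, a path inside $C$ to $v$, the arc, and an exit path $Q$ from $u$ to $j$. No non-inner vertex of $Q$ lies in $C$ or on $R$, since $u$ would then belong to $C$. So we obtain the unique P-path from $i$ to $j$. It leaves $C$ only by $v\to u$, and hence $j$ determines the arc.

Now process the components in reverse topological order. The common value of $s_v$ on $C$ costs $e-1$ packet XORs, and the symbols $y_v$, $v\in C$, cost $|C|$ more. Since $C$ contains at least $|C|-1$ arcs,
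\[
e-1+|C|\leq\sum_{v\in C}|N^+(v)| .
\]
Summing over $C$, adding $K-1$ for $\wI$, and multiplying by $t$ gives the stated bound. \hfill$\blacksquare$

\end{document}
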